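\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Mn}{M${}^{\natural}$}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}

\title{Short Proofs for Online \Mn-Concave Function Maximization:\\
Greedy Robustness and Adversarial Hardness from the Exchange Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

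\begin{document}
\maketitle

\begin{abstract}
\Mn-concave functions are defined by an exchange axiom and can be maximized greedily. Oki and Sakaue (2024) proved two main theorems about maximizing them online. First, the errors of an inexact greedy algorithm accumulate only additively, which yields no-regret stochastic bandit algorithms. Second, against an adversary, no polynomial-time learner has regret $\mathrm{poly}(N)\cdot T^{1-c}$ with $N$ items and $T$ rounds, for any constant $c>0$. We give short proofs of both theorems that start from the axiom and cite no other result. Robustness takes at most two applications of the axiom per greedy step. For hardness, we color the hypercube by a checksum and penalize one random color in each round, sparing a single hidden point. This replaces the reduction from 3-matroid intersection. It also shows that the learner needs $2^N/\mathrm{poly}(N)$ value queries, which is tight up to a polynomial factor.
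\end{abstract}

\section{Introduction}

\Mn-concavity is a notion of concavity for functions on the integer lattice~\cite{MS99,Murota03}. For valuations on sets of items, it coincides with the gross substitutes condition of economics~\cite{FY03}. A known \Mn-concave function is easy to maximize, since the greedy algorithm is exact~\cite{MS99}.

Oki and Sakaue~\cite{OS24} asked how much of this tractability survives when the function has to be learned from feedback. They showed that it survives stochastic noise, because the greedy algorithm is robust to local errors. They also showed that it does not survive an adversary, even with full information. Each of their proofs builds on other structural or complexity results. The purpose of this paper is to obtain both theorems directly from the definition.

\subsection{Our contribution}

We prove both main theorems of~\cite{OS24} under their original hypotheses. Theorem numbers refer to the revised arXiv version, in which the hardness result is unconditional.

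In Section~\ref{sec:robust}, we prove the robustness theorem~\cite[Theorem~3.1]{OS24}. The original proof follows the optimum over a shrinking region of reachable points. It treats three cases, using the cardinality-refined exchange theorem of Murota and Shioura~\cite[Theorem~4.2]{MS99}. We keep its exchange step but observe that the step compares only points $x\le y$, and that for such points it follows by applying the axiom twice. The refined theorem, the regions, and their case analysis are then unnecessary. Section~\ref{sec:bandit} recalls how the bandit guarantees follow.

In Section~\ref{sec:hard}, we prove the hardness theorem~\cite[Theorem~5.2]{OS24} by a different route. The original proof imports a randomized query lower bound for 3-matroid intersection~\cite{DKS24}. It converts matroids into \Mn-concave functions by the infimal convolution theorem, evaluates these by an M-convex submodular flow algorithm, and invokes Yao's principle. We use none of these. Our functions are given by a one-line formula, their \Mn-concavity is checked by hand, and the regret bound is an averaging argument.

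\subsection{Related work}

The proofs in~\cite{OS24} are the only earlier proofs of the two theorems that we know. Moving an optimal solution toward the greedy one by exchanges is a classical technique, and our inequality~\eqref{eq:step} is the inequality in the helper claim of~\cite{OS24}. Our contribution to the robustness theorem is the shorter, self-contained derivation.

The ingredients of the hardness proof also have precedents. Hiding one set in a paving matroid is a standard source of oracle lower bounds, going back to Lov\'asz~\cite{Lovasz80} and Jensen and Korte~\cite{JK82}. It underlies the known lower bounds for 3-matroid intersection~\cite{BS21,HIMOS24,DKS24}. Knuth~\cite{Knuth74} built matroids from codes, and Hajek~\cite[Section~6]{Hajek08} built gross substitute valuations by perturbing a quadratic function of the cardinality on a code. Lemma~\ref{lem:dents} is a variant of Hajek's construction, which we prove from scratch. Our coloring is the Varshamov--Tenengolts checksum~\cite{VT65}; Graham and Sloane~\cite{GS80} used the same device for constant-weight codes. Drawing the rounds independently from a hard offline instance is done in~\cite{OS24} and earlier, for example, by Daskalakis and Syrgkanis~\cite{DS16}. Our observation is that the adversary can use \emph{all} the color classes. They cover the hypercube, so no intermediate problem is needed to single out the hidden point.

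\section{Preliminaries}

Write $V=\{1,\dots,N\}$ and $V_0=V\cup\{0\}$. The unit vectors of $\Z^V$ are $e_1,\dots,e_N$, and we set $e_0=\zeros$. For $x\in\Z^V$, put $x(V)=\sum_{i\in V}x(i)$, called the \emph{size} of $x$, and $\supp^+(x)=\{i\in V: x(i)>0\}$. Vectors are compared coordinatewise. The indicator of a statement $A$ is $\ind{A}$.

Let $f\colon\Z^V\to\R\cup\{-\infty\}$ have nonempty domain $\dom f=\{x: f(x)>-\infty\}$. It is \emph{\Mn-concave} if it satisfies the following \emph{exchange axiom}: for every triple $(x,y,i)$ with $x,y\in\dom f$ and $i\in\supp^+(x-y)$,
\begin{equation}\label{eq:exc}
 f(x)+f(y)\le f(x-e_i+e_j)+f(y+e_i-e_j)
 \quad\text{for some } j\in\supp^+(y-x)\cup\{0\}.
\end{equation}
Adding a constant or multiplying by a positive constant preserves~\eqref{eq:exc}. A function specified on $\{0,1\}^V$ is understood to be $-\infty$ elsewhere.

\section{Robustness of the greedy algorithm}\label{sec:robust}

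This section bounds the loss of a greedy algorithm that makes mistakes. Let $f$ be \Mn-concave with $\zeros\in\dom f\subseteq\Z_{\ge0}^V$, let $K$ be a positive integer, and let $x^*$ maximize $f$ over
$\mathcal X=\{x\in\dom f: x(V)\le K\}$.
Given directions $i_1,\dots,i_K\in V_0$, put $x_0=\zeros$ and $x_k=x_{k-1}+e_{i_k}$. The \emph{local error} of direction $i$ at $x\in\dom f$ is
\[
 \err(i\mid x)=\max_{j\in V_0}f(x+e_j)-f(x+e_i).
\]
A step that leaves $\dom f$ has infinite error and makes the bound below vacuous, so we assume that every $x_k$ lies in $\dom f$.

\begin{theorem}[{\cite[Theorem~3.1]{OS24}}]\label{thm:robust}
Every such sequence of directions satisfies $f(x_K)\ge f(x^*)-\sum_{k=1}^K\err(i_k\mid x_{k-1})$.
\end{theorem}

\begin{proof}
We start with a single step.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Claim.} Let $i\in V_0$ and $x,\,x+e_i,\,y\in\dom f$, with $x\le y$ and $x\ne y$. Then some $j\in\supp^+(y-x)$ satisfies
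\begin{equation}\label{eq:step}
 f(x+e_i)+f(y)\le f(x+e_j)+f(y+e_i-e_j).
\end{equation}
\end{minipage}}
\medskip

Let $S=\supp^+(y-x)$, which is nonempty. Denote the right-hand side of~\eqref{eq:step} by $h(j)$, so that the left-hand side is $h(i)$. We have $h(i)\le h(j)$ for some $j\in S\cup\{0\}$: take $j=i$ if $i$ is in this set, and otherwise apply~\eqref{eq:exc} to $(x+e_i,y,i)$. If this $j$ is $0$, then $y+e_i\in\dom f$, and we apply~\eqref{eq:exc} to $(y+e_i,x,j')$ for any $j'\in S$. Since $x\le y+e_i$, the only index on offer is $0$, and the inequality reads $h(0)\le h(j')$. Thus $h(i)\le h(j')$, proving the claim.

Now put $y_0=x^*\ge x_0$. For $k=1,\dots,K$, choose $j_k$ satisfying~\eqref{eq:step} for $(x,y,i)=(x_{k-1},y_{k-1},i_k)$. The claim supplies $j_k$ if $y_{k-1}\ne x_{k-1}$; otherwise take $j_k=0$, which gives equality. Set $y_k=y_{k-1}+e_{i_k}-e_{j_k}$. By~\eqref{eq:step}, we have $y_k\in\dom f$ and
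\begin{equation}\label{eq:loss}
 f(y_{k-1})-f(y_k)\le f(x_{k-1}+e_{j_k})-f(x_{k-1}+e_{i_k})\le\err(i_k\mid x_{k-1}).
\end{equation}
The difference $y_k-x_k=(y_{k-1}-x_{k-1})-e_{j_k}$ stays nonnegative, and its size drops by one per step until it is zero. Since $x^*(V)\le K$, we get $y_K=x_K$. Summing~\eqref{eq:loss} over $k$ proves the theorem.
\end{proof}

\section{Stochastic bandit guarantees}\label{sec:bandit}

This section records the consequences of Theorem~\ref{thm:robust} for completeness. The deduction is that of~\cite[Section~4]{OS24}.

\paragraph{Problem setting.}
Let $f$, $\mathcal X$, and $x^*$ be as above, with $f$ taking values in $[0,1]$ on its domain. The learner knows $\mathcal X$ but not $f$. In each of $T\ge K(N+2)$ rounds, it plays $x^t\in\mathcal X$ and sees $f(x^t)$ plus i.i.d.\ $1$-sub-Gaussian noise. Its \emph{regret} is $\sum_{t}\E[f(x^*)-f(x^t)]$. If it finally outputs $\hat x\in\mathcal X$, its \emph{simple regret} is $\E[f(x^*)-f(\hat x)]$.

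\begin{proposition}[{\cite[Corollary~33.3]{LS20}}]\label{prop:moss}
For $M$ arms with means in $[0,1]$ and $1$-sub-Gaussian noise, there is an algorithm that makes $m\ge M$ pulls and outputs an arm whose mean is, in expectation, within $O(\sqrt{M/m})$ of the largest mean.
\end{proposition}

\begin{corollary}[{\cite[Theorems~4.2 and~4.3]{OS24}}]
Simple regret $O(K^{3/2}\sqrt{N/T})$ is achievable, and so is regret $O(KN^{1/3}T^{2/3})$.
\end{corollary}

\begin{proof}
Select each $i_k$ by Proposition~\ref{prop:moss}, using $m\ge N+1$ pulls of the arms $\{i\in V_0: x_{k-1}+e_i\in\mathcal X\}$. Each local error has expectation $O(\sqrt{N/m})$, so Theorem~\ref{thm:robust} gives $\E[f(x^*)-f(x_K)]=O(K\sqrt{N/m})$. Taking $m=\lfloor T/K\rfloor$ and $\hat x=x_K$ gives the first bound. For the second, take $m=\lceil (N+1)^{1/3}T^{2/3}\rceil$ and play $x_K$ in any rounds that remain. The regret is $O(Km+TK\sqrt{N/m})=O(KN^{1/3}T^{2/3})$.
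\end{proof}

\section{Hardness of the adversarial setting}\label{sec:hard}

This section proves that efficient no-regret learning is impossible against an adversary.

\paragraph{Problem setting.}
The model is that of~\cite[Section~5]{OS24}. An adversary fixes \Mn-concave functions $f^1,\dots,f^T\colon\{0,1\}^V\to[0,1]$ in advance, each computable in $\mathrm{poly}(N)$ time. In round $t$, the learner plays $x^t\in\{0,1\}^V$ and then receives a value oracle for $f^t$, which it may query from then on. Its regret is
\[
 \max_{x\in\{0,1\}^V}\sum_{t=1}^T f^t(x)-\E\Bigl[\sum_{t=1}^T f^t(x^t)\Bigr],
\]
with the expectation taken over the learner's coin flips.

\begin{definition}
A randomized learner is \emph{polynomial-time} if it spends $\mathrm{poly}(N,T)$ time per round for every outcome of its coin flips. In particular, it makes $\mathrm{poly}(N,T)$ queries in total.
\end{definition}

The first assertion below is~\cite[Theorem~5.2]{OS24}, and the second is a quantitative form of it.

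\begin{theorem}\label{thm:hard}
There is no constant $c>0$ for which a polynomial-time randomized learner guarantees regret $\mathrm{poly}(N)\cdot T^{1-c}$. More precisely, let $N\ge2$, and suppose that a learner makes at most $Q$ queries in total, where $Q+T\le\frac12\binom{N}{\lfloor N/2\rfloor}$. Then its regret on some sequence is at least $\frac{T}{2N^2(N+1)}$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:hard}}

Call two points of $\{0,1\}^V$ \emph{adjacent} if their difference is $e_p-e_q$ for distinct $p,q\in V_0$. We first show that a concave quadratic function of the size can be lowered on any set of pairwise nonadjacent points.

\begin{lemma}\label{lem:dents}
Let $n\in\Z$, and let $C\subseteq\{0,1\}^V$ contain no two adjacent points. Then $x\mapsto-(x(V)-n)^2-\ind{x\in C}$ is \Mn-concave on $\{0,1\}^V$.
\end{lemma}

\begin{proof}
Fix $x,y\in\{0,1\}^V$ and $i\in I:=\supp^+(x-y)$. Put $d=x(V)-y(V)$. For $j\in\supp^+(y-x)\cup\{0\}$, the exchanged points $u_j=x-e_i+e_j$ and $v_j=y+e_i-e_j$ lie in $\{0,1\}^V$.

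If $d\ge2$, then $j=0$ satisfies~\eqref{eq:exc}: the quadratic terms gain $2(d-1)\ge2$ in total, and the indicator terms lose at most $2$.

Suppose $d\le1$. Let $J$ be $\supp^+(y-x)$, with $0$ added if $d=1$. Then $|J|\ge|I|\ge1$. For every $j\in J$, the points $u_j,v_j$ have the same two sizes as $x,y$, so the quadratic terms in~\eqref{eq:exc} cancel. If $J=\{j\}$, then $(u_j,v_j)=(y,x)$, and~\eqref{eq:exc} is an equality.

If $|J|\ge2$, it suffices to find $j\in J$ with $u_j,v_j\notin C$. The points $u_j$ are pairwise adjacent, so at most one of them is in $C$, and the same is true of the $v_j$. Hence we can fail only if $J=\{j,k\}$ with $u_j,v_k\in C$. In that case $|I|\le2$, so $y-x=e_j+e_k-e_i-e_{i'}$ for some $i'\in V_0\setminus\{i\}$. But then $v_k-u_j=e_i-e_{i'}$, and $C$ contains two adjacent points, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Give each $x\in\{0,1\}^V$ the \emph{color}
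\[
 w(x)=\Bigl(\sum_{i\in V} i\cdot x(i)\Bigr)\bmod (N+1)\ \in V_0 .
\]
Adjacent points have different colors, because distinct $p,q\in V_0$ are distinct modulo $N+1$. Let $n=\lfloor N/2\rfloor$ and $H=\{z\in\{0,1\}^V: z(V)=n\}$. For $r\in V_0$ and $z\in H$, define
\begin{equation}\label{eq:functions}
 f_r(x)=1-\frac{(x(V)-n)^2+\ind{w(x)=r}}{N^2},
 \qquad
 f_{r,z}(x)=1-\frac{(x(V)-n)^2+\ind{w(x)=r,\ x\ne z}}{N^2}.
\end{equation}
These functions are \Mn-concave by Lemma~\ref{lem:dents} and are computable in $\mathrm{poly}(N)$ time. They take values in $[0,1]$, since $\lceil N/2\rceil^2+1\le N^2$. Moreover, $f_{r,z}(z)=1$, and $f_{r,z}$ agrees with $f_r$ away from $z$.

Draw $r_1,\dots,r_T$ independently and uniformly from $V_0$, and run the learner on $f_{r_1},\dots,f_{r_T}$. It queries or plays at most $Q+T\le|H|/2$ points. By averaging over $H$, some $z\in H$ is queried or played with probability at most $1/2$, where the probability is over the colors and the coins. Fix this $z$.

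Run the learner again, on $f_{r_1,z},\dots,f_{r_T,z}$, with the same colors and coins. Whenever the first run avoids $z$, the two runs receive the same oracle answers and so coincide. Hence the actions $x^t$ of the second run satisfy $\Pr[x^t\ne z]\ge1/2$. Since $x^t$ is determined by the coins and $r_1,\dots,r_{t-1}$, it is independent of $r_t$. Therefore
\[
 \E\bigl[f_{r_t,z}(z)-f_{r_t,z}(x^t)\bigr]
 \ge\frac{\Pr[w(x^t)=r_t,\ x^t\ne z]}{N^2}
 =\frac{\Pr[x^t\ne z]}{N^2(N+1)}
 \ge\frac{1}{2N^2(N+1)}.
\]
Summing over $t$, the regret averaged over $r_1,\dots,r_T$ is at least $\frac{T}{2N^2(N+1)}$. Some fixed choice of colors attains this bound, proving the second assertion.

Finally, suppose that a polynomial-time learner guarantees regret $p(N)T^{1-c}$ for a polynomial $p$. Let $T$ be the least positive integer with $T^c>2N^2(N+1)p(N)$, so that $p(N)T^{1-c}<\frac{T}{2N^2(N+1)}$. Both $T$ and $Q$ are polynomially bounded in $N$, whereas $|H|\ge2^N/(N+1)$. For large $N$, this contradicts the second assertion.
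\end{proof}

\begin{remark}
The adversary in~\cite{OS24} uses only three distinct functions. The theorem does not require this, but our argument can match it by using transversals of pairs, as in~\cite{HIMOS24}. Let $N=2n$, and redefine $H$ as the set of $2^n$ points with exactly one $1$ in each pair $\{2\ell-1,2\ell\}$. Color the points of $H$ by $\sum_i i\cdot x(i)\bmod2$, and give all other points color $2$. Adjacent points of $H$ differ in just one pair and so have different colors. We may thus keep~\eqref{eq:functions} for $r\in\{0,1\}$. For $r=2$, use
\[
 f_2(x)=f_{2,z}(x)=1-\frac1{N^2}\sum_{\ell=1}^n\bigl(x(2\ell-1)+x(2\ell)-1\bigr)^2,
\]
which equals $1$ on $H$ and lies in $[0,1-N^{-2}]$ elsewhere. To check~\eqref{eq:exc}, let $i'$ be the partner of $i$, and take $j=i'$ if $x(i')<y(i')$ and $j=0$ otherwise. This exchange either swaps the contents of the pair between $x$ and $y$, or turns $(1,1),(0,0)$ into $(0,1),(1,0)$. Neither lowers $f_2(x)+f_2(y)$. With $r_t$ uniform on $\{0,1,2\}$, the proof above gives regret at least $T/(6N^2)$ whenever $Q+T\le2^{n-1}$.
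\end{remark}

\section{Conclusion and discussion}

We have derived both main theorems of Oki and Sakaue from the exchange axiom. Robustness needs exchanges only between comparable points. Hardness holds because $N+1$ \Mn-concave functions can together penalize every point of the hypercube except one, without revealing which.

The query threshold in Theorem~\ref{thm:hard} cannot be raised by more than a polynomial factor. Multiplicative weights over all points of the hypercube makes $2^N$ queries per round and has regret $O(\sqrt{NT})$~\cite{FS97}. It therefore beats the regret bound of the theorem at some $T=\mathrm{poly}(N)$, using $2^N\mathrm{poly}(N)$ queries. As in~\cite{OS24}, the loss per round in our construction is only inverse polynomial, so the argument does not determine which constant approximation ratios can be achieved online.

\end{document}
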